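# A Direct Proof of the Error Bound for Bregman Denoising

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give an elementary proof of the error bound of Jalali, Saunderson, Fazel and Hassibi for Bregman denoising, in any norm and for any convex penalty. Earlier arguments pass through the optimality condition of a nonsmooth problem. We instead move one linear term from the penalty to the loss, after which the penalty can be discarded and the bound follows from the sign of one ordinary derivative. The proof uses a single property of the penalty, weaker than convexity, and we show that this property is also necessary.**

## I. Introduction

Structured signals are commonly recovered from noisy data by minimizing a smooth loss plus a convex penalty. Useful penalties, such as the $\ell_1$ norm, are not differentiable, so the error analysis usually starts with a nonsmooth optimality condition. This note shows that a basic error bound of this kind can be proved without one.

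### A. Bregman Denoising

Given an observation $\bar x=x_0+z$, the *Bregman denoiser* of [1] estimates $\theta_0=\nabla\phi(x_0)$ by

$$\widehat\theta\in\operatorname*{argmin}_{\theta}\ \mathtt D_\Psi(\theta,\nabla\phi(\bar x))+f(\theta).\tag{1}$$

Here $\mathtt D_\Psi$ is a Bregman divergence, $\phi$ is the conjugate of $\Psi$, and $f$ is a proper convex function (see Section II). The main result of [1] bounds the error by the distance from $z$ to $\partial f(\theta_0)$. It extends the bound of Oymak and Hassibi [2] for $\Psi=\frac12\|\cdot\|_2^2$.

### B. Existing Proofs

The proof in [1] starts from the optimality condition

$$\bar x-\nabla\Psi(\widehat\theta)\in\partial f(\widehat\theta).\tag{2}$$

It writes the denoiser as a resolvent, determines which perturbations are removed exactly, and applies a firm nonexpansiveness theorem from [3].

Two standard shortcuts are available. The first obtains (2) from the subdifferential sum rule and combines it with the monotonicity of $\partial f$; see [4, Section 3.1] and [5, Proposition 3] for this pattern. The second uses (2) in the form of the *two point inequality* [6], [7, eq. (1.7)],

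$$f(\widehat\theta)-f(\theta)\le\langle\bar x-\nabla\Psi(\widehat\theta),\widehat\theta-\theta\rangle.\tag{3}$$

One proves (3) by evaluating the objective at a convex combination of $\widehat\theta$ and $\theta$, bounding the difference quotient of $f$, and passing to the limit. One then sets $\theta=\theta_0$ and adds the subgradient inequality at $\theta_0$. This is the most elementary earlier route that we know, and the closest to ours.

### C. Our Contribution

We prove the following statement without (2) or (3). For a norm $h$ with dual norm $h^d$, write $\operatorname{dist}_{h^d}(z,A)=\inf_{a\in A}h^d(z-a)$.

**Proposition 1 (Error bound of [1]):** In the setting of Section II, for every $z$ and every norm $h$,

$$\frac{\mathtt D_\Psi(\widehat\theta,\theta_0)+\mathtt D_\Psi(\theta_0,\widehat\theta)}{h(\widehat\theta-\theta_0)}\le\operatorname{dist}_{h^d}(z,\partial f(\theta_0)).\tag{4}$$

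The left side is read as $0$ if $\widehat\theta=\theta_0$, and the right side as $+\infty$ if $\partial f(\theta_0)$ is empty.

The Euclidean norm gives Proposition 1 of [1]. The Fisher norm and general norms give Corollaries 2 and 7 there.

Section IV contains the whole proof. The idea is to subtract from $f$ a linear function $\langle g,\cdot\rangle$ that makes $\theta_0$ its minimizer, and to add that function to the loss. Moving from $\widehat\theta$ toward $\theta_0$ then cannot raise the penalty, so it cannot lower the loss.

The only property of the new penalty $R=f-\langle g,\cdot\rangle$ that this uses is

$$R(\theta')\le R(\theta)\quad\text{for all }\theta\text{ and all }\theta'\in[\theta_0,\theta],\tag{5}$$

where $[\theta_0,\theta]$ is the line segment. Our second result, which is not needed for the first, says that (5) cannot be weakened.

**Proposition 2 (Converse):** Let $f$ be proper and lower semicontinuous, but not necessarily convex, and let $g\in\partial f(\theta_0)$. Then (5) holds if and only if

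$$\mathtt D_\Psi(\widehat\theta,\theta_0)+\mathtt D_\Psi(\theta_0,\widehat\theta)\le\|z-g\|_2\,\|\widehat\theta-\theta_0\|_2\tag{6}$$

for all $\Psi$, $z$ and minimizers $\widehat\theta$ as in Section II, with $x_0=\nabla\Psi(\theta_0)$.

Both parts of the idea have precedents. Up to a constant, $R$ is the Bregman distance of the penalty, which Burger and Osher [8] use as an error measure. Comparisons such as (5) are familiar from proximal methods for quasiconvex functions; e.g., see [9]. Property (5) itself is *star quasiconvexity*, whose consequences for proximal operators are studied by Khanh and Lara [10]. What we add is their combination into a proof of (4), and the converse.

## II. Background

### A. Bregman Divergence

The setting is that of [1]. Let $\Theta\subseteq\mathbb R^p$ be convex, and let $\Psi:\Theta\to\mathbb R$ be strictly convex and differentiable on the relative interior $\operatorname{ri}\Theta$. For $\theta_1\in\Theta$ and $\theta_2\in\operatorname{ri}\Theta$, set

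$$\mathtt D_\Psi(\theta_1,\theta_2)=\Psi(\theta_1)-\Psi(\theta_2)-\langle\nabla\Psi(\theta_2),\theta_1-\theta_2\rangle.$$

For (4) to be defined, $\widehat\theta$ must exist and both $\theta_0$ and $\widehat\theta$ must lie in $\operatorname{ri}\Theta$. The latter is automatic when $\Theta$ is open. In the sum of the two divergences the values of $\Psi$ cancel, leaving

$$\mathtt D_\Psi(\widehat\theta,\theta_0)+\mathtt D_\Psi(\theta_0,\widehat\theta)=\langle\nabla\Psi(\widehat\theta)-\nabla\Psi(\theta_0),\widehat\theta-\theta_0\rangle.\tag{7}$$

As in [1], $\nabla\phi$ is the inverse of $\nabla\Psi$. Thus $x_0=\nabla\Psi(\theta_0)$, and up to an additive constant the function minimized over $\Theta$ in (1) is

$$\Psi(\theta)-\langle\nabla\Psi(\theta_0)+z,\theta\rangle+f(\theta).\tag{8}$$

### B. Subgradients

Let $f:\mathbb R^p\to\mathbb R\cup\{+\infty\}$. By definition, $g\in\partial f(\theta_0)$ means that $f(\theta_0)$ is finite and $\theta_0$ minimizes $f-\langle g,\cdot\rangle$. We keep this definition when $f$ is not convex.

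## III. Example: The Capped $\ell_1$ Penalty

The following example shows that our argument does not rederive the earlier intermediate statements in another form, since it applies where they are false.

Take $p=1$, $\Psi(\theta)=\theta^2/2$, $\theta_0=0$, and the nonconvex penalty $f(\theta)=\min\{|\theta|,1\}$. Then $\partial f(0)=\{0\}$ and (5) holds, so the proof below gives $|\widehat\theta|\le|z|$.

For $z=3/2$, the minimizers of $\frac12(\theta-z)^2+f(\theta)$ are $1/2$ and $3/2$. At $\widehat\theta=3/2$ the bound is attained. However, (2) would say that $3/2$ minimizes $f$, and (3) at $\theta=\theta_0$ would say that $1\le0$. Firm nonexpansiveness also fails, because it would force the two minimizers to coincide.

## IV. Proof of Main Result

*Proof of Proposition 1.* Fix $g\in\partial f(\theta_0)$; if there is none, there is nothing to prove. Since $f(\theta_0)$ is finite, so is $f(\widehat\theta)$. Write the objective (8) as $L+R$, where

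$$L(\theta)=\Psi(\theta)-\langle\nabla\Psi(\theta_0)+z-g,\theta\rangle,\qquad R(\theta)=f(\theta)-\langle g,\theta\rangle.$$

As $R$ is convex and smallest at $\theta_0$, we have $R\le R(\widehat\theta)$ on the segment $[\theta_0,\widehat\theta]$. As $\widehat\theta$ minimizes $L+R$, it follows that $L\ge L(\widehat\theta)$ on this segment. Hence the derivative of $L$ at $\widehat\theta$ in the direction $\theta_0-\widehat\theta$ is nonnegative, that is,

$$\langle\nabla\Psi(\widehat\theta)-\nabla\Psi(\theta_0),\widehat\theta-\theta_0\rangle\le\langle z-g,\widehat\theta-\theta_0\rangle.$$

By (7), the left side is the numerator in (4). The right side is at most $h^d(z-g)\,h(\widehat\theta-\theta_0)$. Taking the infimum over $g$ proves (4). ■

The resolvent, the exactly removable perturbations and the firm nonexpansiveness used in [1] are all absent, as are the sum rule and the monotonicity of $\partial f$. The route through (3) is already short, and the saving over it is smaller: both arguments use a segment and differentiate $\Psi$ once. That route, however, must estimate the difference quotient of $f$, carry $f(\widehat\theta)-f(\theta_0)$ through the limit, and cancel it with a second inequality. Here the penalty is gone before anything is differentiated, and the resulting derivative inequality is already the desired estimate.

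## Appendix

### A. Details: The Converse in Section I-C

*Proof of Proposition 2.* The proof in Section IV uses convexity of $f$ only to obtain (5). Hence (5) implies (6).

Conversely, assume (6) and translate so that $\theta_0=0$. For $\kappa>0$ and $y\in\mathbb R^p$, consider the Moreau envelope

$$M_\kappa(y)=\min_u\ R(u)+\tfrac\kappa2\|u-y\|_2^2.$$

The minimum is attained because $R$ is lower semicontinuous and bounded below by $R(0)$. Any minimizer $u$ also minimizes (8) for $\Psi=\frac\kappa2\|\cdot\|_2^2$ and $z=g+\kappa y$. So (6) gives $\|u\|_2\le\|y\|_2$, and therefore $\langle u-y,y\rangle\le0$. For $t\in[0,1]$,

$$\begin{aligned}\|u-ty\|_2^2&=\|u-y\|_2^2+2(1-t)\langle u-y,y\rangle+\|y-ty\|_2^2\\&\le\|u-y\|_2^2+\|y-ty\|_2^2.\end{aligned}$$

Using $u$ as a candidate in the minimum defining $M_\kappa(ty)$, we get

$$M_\kappa(ty)\le M_\kappa(y)+\tfrac\kappa2\|y-ty\|_2^2.\tag{9}$$

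Now fix $\theta$ and $\theta'\in[0,\theta]$. We may assume $R(\theta)<\infty$. Go from $\theta$ to $\theta'$ in $N$ equal steps and apply (9) at each step. This gives

$$M_\kappa(\theta')\le M_\kappa(\theta)+\tfrac{\kappa}{2N}\|\theta-\theta'\|_2^2.$$

Letting $N\to\infty$ yields $M_\kappa(\theta')\le M_\kappa(\theta)\le R(\theta)$. If $u_\kappa$ attains $M_\kappa(\theta')$, it follows that

$$R(u_\kappa)\le R(\theta),\qquad\tfrac\kappa2\|u_\kappa-\theta'\|_2^2\le R(\theta)-R(0).$$

Thus $u_\kappa\to\theta'$ as $\kappa\to\infty$, and lower semicontinuity gives $R(\theta')\le R(\theta)$. ■
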